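# Instance-Optimal Lenient Regret for Gaussian Process Bandits Under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process (GP) bandits in which an adversary moves each action within a hidden, time-varying budget $\epsilon_t$, and the learner pays for every shortfall below a threshold $\tau$. Saday, Yıldırım and Tekin (2025) bound this lenient regret by an estimation term plus $B\sum_t\epsilon_t$, where $B$ bounds the norm of the objective. We replace $B\sum_t\epsilon_t$ by the best Lipschitz robustness guarantee that any action offers for the realized budgets. The extra cost is $O(B\sqrt T)$ for every kernel and domain. For Lipschitz objectives on convex domains, we compete with the exact worst-case loss of the best action in hindsight. No learner beats this benchmark in expectation under worst-case attacks with i.i.d. budgets, whatever the objective. We also determine, up to $\sqrt{\log T}$, the cost of competing with guarantees of any slope, and we show that deterministic algorithms must lose a factor of order $\log T$ on the benchmark. For Matérn kernels, our excess over the exact benchmark is minimax optimal up to a logarithm.

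## 1 Introduction

In many uses of Bayesian optimization, the evaluated input differs from the requested one. Robust optimization protects against this by maximizing the worst value in a ball, whose radius must be supplied in advance. Robust satisficing (RS) asks instead for a target $\tau$, and limits how quickly the reward may fall below it as the perturbation grows (Long et al., 2023).

Saday et al. (2025) brought RS to GP bandits with adversarial inputs. Their main result, Theorem 3.6, bounds the lenient regret of their algorithm AdveRS-1 by
$$R^l_T\le 4\beta_T\sqrt{T\gamma_T}+B\sum_{t=1}^T\epsilon_t. \tag{1}$$
They give one instance on which the last term is necessary. Their second algorithm avoids that term if some action withstands every attack.

Between these cases, (1) can be very loose. Take $f(x)=x$ on $[0,1]$, $\tau=1/2$ and $\epsilon_t=1/2+T^{-1/2}$. The last term of (1) exceeds $T/2$, while the action $x=1$ loses at most $\sqrt T$. In general, the best action depends on how large the attacks turn out to be. This is hard to learn, because the adversary sees the action and need not spend its whole budget.

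**Related Works.** Bogunovic et al. (2018) introduced adversarially robust GP optimization with a known radius. Ma et al. (2026) obtain sharper rates when the radius is known and the learner selects the perturbations. Kinnunen et al. (2026) study RS with unperturbed queries. To our knowledge, the bounds of Saday et al. (2025) are the best available for adversarial perturbations with unknown budgets. Hu and Simchi-Levi (2026) show that the order of the confidence multiplier $\beta_T$ cannot be reduced for all kernels and adaptive designs. Hidden radii also arise in strategic classification (Shao et al., 2023), and one-sided feedback arises in auctions (Cesa-Bianchi et al., 2017).

We use several known tools. Mirror descent over a convex hull comes from combinatorial semi-bandits (Audibert et al., 2014), and our high-probability argument follows Neu (2015). Our main lower bound combines the pricing construction of Kleinberg and Leighton (2003) with nested intervals in the style of Littlestone (1988). For Matérn kernels we use local polynomial confidence bounds (Shekhar and Javidi, 2020; Liu et al., 2021) and the bump construction of Scarlett et al. (2017).

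**Contributions.** We propose ProfileRS, an algorithm that learns the shape of the robustness guarantee online. It replaces the linear term of (1) by a best-in-hindsight benchmark with leading constant one (Theorem 3.4). The main new ingredients are a representation of actions by staircases, which removes all dependence on the domain's size and dimension, and a one-sided smoothing of the loss estimates. We prove a nearly matching lower bound (Theorem 3.5), find the optimal approximation factor of deterministic algorithms (Theorem 3.6), and derive near-optimal Matérn rates (Corollary 3.7). Section 4 addresses the question, raised by Saday et al., of learning the RS exponent during the run.

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^m$ carry a pseudometric $d$ of diameter at most $D$. The unknown function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)\le1$. The learner knows $\tau$ and a number $H>0$ with $\tau-f\le H$.

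The main example is the kernel metric $d(x,x')=\|k(\cdot,x)-k(\cdot,x')\|$. For it, $f$ is $B$-Lipschitz and we may take $D=2$. If $\tau\le\max f$, we may take $H=2B$.

In round $t\le T$ the learner selects $\tilde x_t$. The adversary sees it and selects $x_t\in\mathcal X$ with $d_t:=d(\tilde x_t,x_t)\le\epsilon_t$. The learner observes $x_t$ and $y_t=f(x_t)+\eta_t$, but never $\epsilon_t$. Given all preceding events, $\eta_t$ is $R$-subGaussian.

**Assumption 2.1.** The budget $\epsilon_t$ is fixed before the learner's random draw in round $t$.

The budget may depend on $f$ and the whole past. The perturbation may also depend on the current action. The assumption is no restriction against deterministic learners, and Theorem 3.6 describes what happens without it. We write $\mathbb E_t$ for expectation given everything before the draw, including $\epsilon_t$.

### 2.1 Robust Satisficing

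For $p\ge1$, the RS-G fragility $\kappa_{\tau,p}$ is the least $\kappa\ge0$ for which some action $x$ satisfies $f(x')\ge\tau-(\kappa d(x,x'))^p$ for all $x'$. RS-1 is the case $p=1$, with fragility $\kappa_\tau$. The RS-2 radius $\epsilon_\tau$ is the largest radius of a ball on which $f\ge\tau$. When using these quantities we assume, like Saday et al., that $\tau\le\max f$ and that the optima are attained.

Each formulation bounds the *fragility profile*
$$\phi_x(r):=\sup\{(\tau-f(x'))^+:d(x,x')\le r\}$$
by a function of a prescribed shape. We prescribe only a maximal slope $L>0$, and set
$$\phi^L_x(r):=\sup_{s\ge0}\{\phi_x(r+s)-Ls\},\qquad \phi_x^\infty:=\phi_x.$$
This function is nondecreasing, with values in $[0,H]$. Since $\phi_x$ is nondecreasing, it also equals $\sup_{s\ge0}\{\phi_x(s)-L|s-r|\}$. It is therefore the least $L$-Lipschitz majorant of $\phi_x$.

### 2.2 GP Regression

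Fix $\lambda\in(0,1]$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$, put
$$\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).$$
The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\lambda^{-1}K_T)$ over sequences of $T$ points.

### 2.3 Regret Measures

The lenient regret and the robust satisficing regret are
$$R_T^l=\sum_{t=1}^T(\tau-f(x_t))^+,\qquad R_T^{rs}=\sum_{t=1}^T(\tau-\kappa_\tau\epsilon_t-f(x_t))^+.$$
We compare $R_T^l$ with
$$\mathrm{OPT}_T^L:=\inf_{x\in\mathcal X}\sum_{t=1}^T\phi_x^L(\epsilon_t),\qquad \mathrm{OPT}_T:=\mathrm{OPT}_T^\infty.$$
Thus $\mathrm{OPT}_T$ is the worst-case loss of the best fixed action, chosen with knowledge of $f$ and all budgets.

**Proposition 2.2.**

(a) Let $g\ge0$ be nondecreasing and $L$-Lipschitz, with no Lipschitz condition if $L=\infty$. If some $x$ satisfies $f(x')\ge\tau-g(d(x,x'))$ for all $x'$, then $\mathrm{OPT}_T^L\le\sum_tg(\epsilon_t)$. In particular, for the kernel metric and $\tau\le\max f$,
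$$\mathrm{OPT}_T^B\le\min\Big\{\kappa_\tau\sum_t\epsilon_t,\ \sum_t\big(B\epsilon_t-(\max f-\tau)\big)^+\Big\}\le B\sum_t\epsilon_t. \tag{2}$$

(b) If $\mathcal X$ is convex, $d$ comes from a norm and $f$ is $L$-Lipschitz, then $\phi_x^L=\phi_x$ for all $x$. Hence $\mathrm{OPT}_T^L=\mathrm{OPT}_T$.

(c) Suppose the budgets are i.i.d. and the adversary always selects a minimizer of $f$ in the permitted ball. Then every learner, even one that knows $f$ and the law of the budgets, has $\mathbb ER_T^l\ge\mathbb E\,\mathrm{OPT}_T$.

Part (c) applies to each objective, threshold and budget law separately. This is the sense in which the benchmark is instance-optimal.

## 3 Algorithms and Theoretical Results

**Confidence Intervals.** Our algorithm accepts any functions $\mathrm{ucb}_t$ computed from the first $t-1$ rounds. Let $\mathcal E$ be an event on which $\mathrm{ucb}_t\ge f$ for all $t\le T$, and write
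$$W_T:=\sum_{t=1}^T\big(\mathrm{ucb}_t(x_t)-f(x_t)\big).$$
The default choice is the GP bound $\mathrm{ucb}_t=\mu_{t-1}+\beta_t\sigma_{t-1}$.

**Lemma 3.1** (Fiedler et al., 2021, Theorem 1). Let $\zeta\in(0,1)$ and
$$\beta_t=B+\frac R{\sqrt\lambda}\sqrt{\log\det(I+\lambda^{-1}K_{t-1})+2\log(1/\zeta)}.$$
With probability at least $1-\zeta$, we have $|f(x)-\mu_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)$ for all $x$ and $t$.

We have $\sum_t\sigma_{t-1}^2(x_t)\le2\sum_t\log(1+\sigma_{t-1}^2(x_t)/\lambda)\le4\gamma_T$. On the event of the lemma, Cauchy–Schwarz therefore gives
$$W_T\le4\beta_T\sqrt{T\gamma_T}. \tag{3}$$

**Staircases.** Fix $L\in(0,\infty)$ and define
$$\rho=\frac H{LT},\qquad N=\lceil D/\rho\rceil,\qquad I(r)=\min\{\lceil r/\rho\rceil,N\},\qquad\Gamma=3+\frac{LD}H.$$
Let $c_0=c_{N+1}=1$ and $c_j=1/T$ for $1\le j\le N$, so that $\sum_jc_j\le\Gamma$. For a probability vector $u$ on $\{0,\dots,N+1\}$, write
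$$F_u(r)=\sum_{j\le I(r)}u_j.$$

A *staircase* is a probability vector $v\le c$ whose entries are multiples of $1/T$. It represents a promise to lose at most $HF_v(r)$ under an attack of size $r$. An action $x$ *certifies* $v$ in round $t$ if
$$\min\{H,\tau-\mathrm{ucb}_t(x')\}\le HF_v(d(x,x'))\quad\text{for all }x'\in\mathcal X.$$
Let $\mathcal V_t$ be the finite set of staircases certified by some action. It always contains $(1,0,\dots,0)$.

**Lemma 3.2.** For each $x$ there is a staircase $v^x$ with $\phi_x\le HF_{v^x}\le\phi_x^L+2H/T$. On $\mathcal E$, it belongs to every $\mathcal V_t$.

**The algorithm.** Set
$$\iota=\log\frac{2\Gamma}\zeta,\quad M=\min\{\Gamma,(T/\iota)^{1/3}\},\quad Q=\sqrt{MT\iota},\quad w=\frac QT,\quad\theta=\frac\iota Q.$$

> **Algorithm 1: ProfileRS.** Start from $q_1=c/\sum_jc_j$. For $t=1,\dots,T$:
>
> 1. Compute $\mathrm{ucb}_t$ and $u_t=\arg\min\{\mathrm{KL}(u\|q_t):u\in\operatorname{conv}\mathcal V_t\}$.
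> 2. Draw $v_t\in\mathcal V_t$ with mean $u_t$.
> 3. Play an action $\tilde x_t$ that certifies $v_t$, and observe $x_t,y_t$.
> 4. Compute $\hat\ell_t$ from (4).
> 5. Set $q_{t+1,j}\propto u_{t,j}/(1+\theta\hat\ell_{t,j})$.

To define $\hat\ell_t$, cut $(0,1]$ into consecutive intervals $A_0,\dots,A_{N+1}$ of lengths $u_{t,0},\dots,u_{t,N+1}$. Let $z_t(s)=0$ for $s>1$, and put
$$z_t(s)=\frac{v_{t,j}}{u_{t,j}}\mathbf 1\{j\le I(d_t)\}\ \ (s\in A_j),\qquad \bar z_t(s)=\frac1w\int_s^{s+w}z_t,\qquad \hat\ell_{t,j}=\frac1{u_{t,j}}\int_{A_j}\bar z_t. \tag{4}$$
If $u_{t,j}=0$, then $v_{t,j}=0$ almost surely, and we set $\hat\ell_{t,j}=0$.

The function $z_t$ is an importance-weighted record of the radii that the attack reached. Its second moment is at most $\Gamma$, which is large when steep staircases are allowed. Averaging over a window caps the second moment at $1/w$. The window extends only toward larger radii, so a radius beyond the true budget is never charged.

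**Lemma 3.3.** Under Assumption 2.1:

(i) $\mathbb E_t\hat\ell_{t,j}\le\mathbf 1\{j\le I(\epsilon_t)\}$ for every $j$.

(ii) $F_{v_t}(d_t)-\langle u_t,\hat\ell_t\rangle$ is nonnegative and has conditional mean at most $w$.

(iii) $\mathbb E_t\sum_ju_{t,j}\hat\ell_{t,j}^2\le M$.

**Regret analysis of ProfileRS.** The following is our main result.

**Theorem 3.4.** Under Assumption 2.1, with probability at least $\mathbb P(\mathcal E)-\zeta$, the event $\mathcal E$ holds and ProfileRS satisfies
$$R_T^l\le\mathrm{OPT}_T^L+W_T+9H\min\big\{\sqrt{\Gamma T\iota},\ T^{2/3}\iota^{1/3}\big\}. \tag{5}$$
In particular, let $d$ be the kernel metric and $\tau\le\max f$. With the GP bounds and $(H,D,L)=(2B,2,B)$, with probability at least $1-2\zeta$,
$$R_T^l\le4\beta_T\sqrt{T\gamma_T}+\mathrm{OPT}_T^B+36B\sqrt{T\log(8/\zeta)}. \tag{6}$$

The first term of (6) is the same as in (1). By (2), the second never exceeds $B\sum_t\epsilon_t$, and the example in Section 1 shows that it can be smaller by $\Omega(T)$. The third is of lower order than the first whenever $\gamma_T\to\infty$.

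Increasing $L$ lowers the benchmark and raises the last term of (5). This trade-off is necessary even when $f$ is known.

**Theorem 3.5.** There is a fixed instance in $\mathbb R^2$, with the linear kernel, its kernel metric, $B=1$ and $\tau=\max f$, with the following property. For all $T\ge8$ and $L\in[16,\infty]$, some adversary that draws all budgets before play forces every learner to have
$$\mathbb E[R_T^l-\mathrm{OPT}_T^L]\ge c_*\min\Big\{\sqrt{LT},\ T^{2/3}\Big(1+\frac{\log L}{\log T}\Big)^{1/3},\ T\Big\}.$$
Here $c_*>0$ is an absolute constant, and the learner may know $f$.

For known $f$, take $\mathrm{ucb}_t=f$ and $\zeta=1/T$. Then (5) and the trivial bound $HT$ match Theorem 3.5 within $O(\sqrt{\log T})$ for every $L\ge16$. The case $L=\infty$ shows that competing with $\mathrm{OPT}_T$ itself requires some regularity, such as that in Proposition 2.2(b).

**Regret analysis without randomization.** Let $G=1+\lceil\log_2T\rceil$. The deterministic variant ProfileRS-D uses $\theta=1$ and $\hat\ell_{t,j}=\mathbf 1\{j\le I(d_t)\}$. In step 2 it takes any $v_t\in\mathcal V_t$ with $F_{v_t}\le G(2F_{u_t}+1/T)$.

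**Theorem 3.6.** Allow $\epsilon_t$ to depend on $\tilde x_t$.

(a) ProfileRS-D is well defined, and on $\mathcal E$ it satisfies
$$R_T^l\le3G\,\mathrm{OPT}_T^L+W_T+11GH\log\Gamma.$$

(b) For each $n\ge2$ there are a linear-kernel instance in $\mathbb R^{n+2}$, with $B=1$ and $\tau=\max f$, and an adversary such that every learner has
$$R_T^l\ge\max\big\{\tfrac n2\,\mathrm{OPT}_T^L,\ 2^{-n-1}T\big\}\quad\text{for all }L\ge n.$$

Take $n$ to be a small multiple of $\log T$. Then the factor $\log T$ in (a) is necessary for any guarantee with remainder $T^{1-\Omega(1)}$.

Against a deterministic learner, the adversary in (b) obeys Assumption 2.1. With $n=L=4$, it forces $R_T^l-\mathrm{OPT}_T^L\ge T/64$ on AdveRS-1, AdveRS-2 and AdveRS-G with any $p$, under any fixed tie-breaking rule. On the same instance, ProfileRS has excess $\tilde O(\sqrt T)$ against every adversary that obeys the assumption.

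**Matérn kernels.** For Matérn-$\nu$ kernels, the first term of (1) is $\tilde O(T^{(2\nu+3m)/(4\nu+2m)})$, which is sublinear only if $m<2\nu$. Local confidence bounds let us improve this term as well.

**Corollary 3.7.** Let $\mathcal X=[0,1]^m$, let $k$ be Matérn-$\nu$ with $\nu>0$, and let $d$ be the Euclidean or the kernel metric. Suppose $T\ge2$, $\tau\le\max f$ and Assumption 2.1 holds. With the choices in Appendix B.7, ProfileRS satisfies, with probability at least $1-2\zeta$,
$$R_T^l-\mathrm{OPT}_T\le C\,T^{\frac{\nu+m}{2\nu+m}}\log(T/\zeta),$$
where $C$ depends only on $k,m,B,R$. With the same confidence bounds, $R_T^{rs}$ of AdveRS-1 obeys the same upper bound. For Gaussian noise, both rates are minimax optimal up to the logarithm.

## 4 Unifying the RS Guarantees

RS-G requires the exponent $p$ to be chosen in advance. For lenient regret, one run of ProfileRS matches the guarantees of all exponents, and of RS-2.

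**Corollary 4.1.** Under Assumption 2.1 and with the GP bounds, with probability at least $1-2\zeta$,
$$R_T^l\le\mathrm{OPT}_T+4\beta_T\sqrt{T\gamma_T}+E_T$$
in each of the following cases:

(i) The conditions of Proposition 2.2(b) hold, and $E_T=9H\sqrt{\Gamma T\iota}$.

(ii) $\mathcal X$ is finite, ProfileRS is run on the ranks of the distances, and $E_T=9HT^{2/3}\log^{1/3}(8|\mathcal X|^2/\zeta)$.

Moreover,
$$\mathrm{OPT}_T\le\min\Big\{\inf_{p\ge1}\sum_t(\kappa_{\tau,p}\epsilon_t)^p,\ \ H\cdot\#\{t:\epsilon_t>\epsilon_\tau\}\Big\}.$$

The game and $\mathrm{OPT}_T$ depend on $d$ only through the permitted balls. Case (i) therefore covers the kernel metric of the RBF kernel on a bounded convex domain, since its balls are Euclidean balls.

## 5 Conclusion

A learner that never observes the attack budgets can match the most robust action in hindsight. The additional cost is of order $\sqrt T$ for guarantees of bounded slope, and randomization is necessary.

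The results have limits. For general kernels, the estimation term is unchanged from (1). ProfileRS targets lenient regret, and we make no claim about its $R_T^{rs}$. A factor $\sqrt{\log T}$ separates Theorems 3.4 and 3.5. We also assume exact optimization oracles and observed perturbations, and we report no experiments.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- I. Bogunovic, J. Scarlett, S. Jegelka, V. Cevher. Adversarially robust optimization with Gaussian processes. NeurIPS, 2018.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
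- C. Fiedler, C. Scherer, S. Trimpe. Practical and rigorous uncertainty bounds for Gaussian process regression. AAAI, 2021.
- H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- M. Kanagawa, P. Hennig, D. Sejdinovic, B. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
- S. Kinnunen, P. Mikkola, A. Niskanen, A. Klami. Maximally robust satisficing Bayesian optimization. arXiv:2607.13652, 2026.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Mach. Learn.*, 1988.
- Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. AISTATS, 2021.
- D. Z. Long, M. Sim, M. Zhou. Robust satisficing. *Oper. Res.*, 2023.
- C. Ma, K. Chen, J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.
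- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- A. Saday, Y. C. Yıldırım, C. Tekin. Robust satisficing Gaussian process bandits under adversarial attacks. NeurIPS, 2025. arXiv:2506.01625.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- H. Shao, A. Blum, O. Montasser. Strategic classification under unknown personalized manipulation. NeurIPS, 2023.
- S. Shekhar, T. Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. arXiv:2005.04832, 2020.

## A Table of Notations

| Notation | Description |
|---|---|
| $\tilde x_t,\ x_t$ | Selected point and evaluated point |
| $\epsilon_t,\ d_t$ | Hidden budget and observed displacement |
| $H,\ D,\ L$ | Bounds on shortfall, diameter and slope |
| $\phi_x,\ \phi_x^L$ | Fragility profile and its least $L$-Lipschitz majorant |
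| $\mathcal V_t,\ F_v$ | Certified staircases and the normalized guarantee of $v$ |
| $W_T$ | Cumulative optimism at the evaluated points |
| $\Gamma,\ \iota$ | $3+LD/H$ and $\log(2\Gamma/\zeta)$ |

## B Proofs

### B.1 Proof of Proposition 2.2

(a) Monotonicity of $g$ gives $\phi_x\le g$, and hence $\phi_x^L\le g$. For (2), first use a maximizer of $f$ with $g(r)=(Br-(\max f-\tau))^+$. This also shows $\kappa_\tau\le B$. Then use the RS-1 action with $g(r)=\kappa_\tau r$.

(b) Let $d(x,x')\le r+s$. The segment from $x$ to $x'$ contains a point within $r$ of $x$ and within $s$ of $x'$. Hence $\phi_x(r+s)\le\phi_x(r)+Ls$.

(c) The action $\tilde x_t$ is independent of $\epsilon_t$, and the loss in round $t$ is $\phi_{\tilde x_t}(\epsilon_t)$. So $\mathbb ER_T^l\ge T\inf_x\mathbb E\phi_x(\epsilon_1)\ge\mathbb E\,\mathrm{OPT}_T$. ∎

### B.2 Proof of Lemma 3.2

For $0\le j\le N$, let $n_j=\lceil T\phi_x^L(j\rho)/H\rceil\in\{0,\dots,T\}$. Since $L\rho=H/T$, each difference $n_j-n_{j-1}$ is $0$ or $1$. Therefore
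$$v^x=\tfrac1T\,(n_0,\ n_1-n_0,\ \dots,\ n_N-n_{N-1},\ T-n_N)$$
is a staircase, and $0\le HF_{v^x}(r)-\phi_x^L(I(r)\rho)\le H/T$.

We have $\min\{r,D\}\le I(r)\rho\le r+\rho$, and $\phi_x$ is constant on $[D,\infty)$. Both inequalities of the lemma follow. On $\mathcal E$, we have $\tau-\mathrm{ucb}_t(x')\le\phi_x(d(x,x'))$ for all $x'$, so $x$ certifies $v^x$. ∎

### B.3 Proof of Lemma 3.3

We omit the index $t$ from $u,v,z,\bar z,\hat\ell$.

(i) Since $d_t\le\epsilon_t$ and $\mathbb E_tv=u$, we have $\mathbb E_tz(s)\le\mathbf 1\{s\le F_u(\epsilon_t)\}$. The right side is nonincreasing in $s$, so it also bounds $\mathbb E_t\bar z(s)$. Averaging over $A_j$ gives the claim.

(ii) We have $\int_0^1z=F_v(d_t)\le1$. By Fubini's theorem,
$$\langle u,\hat\ell\rangle=\int_0^1\bar z=\int_0^1z(s)\min\{1,s/w\}\,ds.$$
The difference of the two quantities lies between $0$ and $\int_0^wz$. The latter has conditional mean at most $w$.

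(iii) Jensen's inequality gives $\sum_ju_j\hat\ell_j^2\le\int_0^1\bar z^2$. This integral is at most $1/w$, because $\bar z\le1/w$ and $\int_0^1\bar z\le1$. By Jensen's inequality and Fubini's theorem, we also have
$$\int_0^1\bar z^2\le\int_0^1z^2\le\sum_{j:u_j>0}\frac{c_jv_j}{u_j}.$$
The last sum has conditional mean at most $\Gamma$. Finally, either $M=\Gamma$ or $M=(T/\iota)^{1/3}=1/w$. ∎

### B.4 Proof of Theorem 3.4

The minimum in (5) equals $Q$. If $\iota\ge T$, then $Q\ge T$ and (5) is immediate on $\mathcal E$. So assume $\iota<T$, which gives $Q\ge\iota>1$.

*Step 1: mirror descent.* If $u$ minimizes $\mathrm{KL}(\cdot\|q)$ over a closed convex set and the minimum is finite, then $\mathrm{KL}(v\|u)\le\mathrm{KL}(v\|q)$ for all $v$ in that set (Csiszár, 1975). Applying this to $v=(1,0,\dots,0)$ shows inductively that $q_{t,0}>0$ and $u_{t,0}>0$. All projections are therefore well defined.

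Put
$$g_{t,j}=\log(1+\theta\hat\ell_{t,j}),\qquad Y_t=\sum_j\frac{u_{t,j}\hat\ell_{t,j}}{1+\theta\hat\ell_{t,j}}.$$
The normalizing constant in step 5 of the algorithm is $1-\theta Y_t$. For $v\in\bigcap_t\mathcal V_t$,
$$\mathrm{KL}(v\|q_{t+1})=\mathrm{KL}(v\|u_t)+\langle v,g_t\rangle+\log(1-\theta Y_t)\le\mathrm{KL}(v\|q_t)+\langle v,g_t\rangle-\theta Y_t.$$
Every staircase satisfies $v\le\Gamma q_1$, so $\mathrm{KL}(v\|q_1)\le\log\Gamma$. Summing over $t$ gives
$$\theta\sum_tY_t\le\log\Gamma+\sum_t\langle v,g_t\rangle. \tag{7}$$

*Step 2: the comparator.* Let $Z_j=\sum_t\big(g_{t,j}-\theta\mathbf 1\{j\le I(\epsilon_t)\}\big)$. By Lemma 3.3(i), the exponential of each summand has conditional mean at most one. Thus $\mathbb Ee^{Z_j}\le1$.

By Markov's inequality, $\sum_jq_{1,j}e^{Z_j}\le2/\zeta$ with probability at least $1-\zeta/2$. On this event, all staircases simultaneously satisfy
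$$\langle v,Z\rangle\le\log\sum_jv_je^{Z_j}\le\log(2\Gamma/\zeta)=\iota.$$
Together with (7), this gives
$$\sum_tY_t\le\sum_tF_v(\epsilon_t)+2\iota/\theta\qquad\text{for all }v\in\textstyle\bigcap_t\mathcal V_t. \tag{8}$$

*Step 3: the learner.* Let $\xi_t=F_{v_t}(d_t)-Y_t$. For $a\ge0$ we have $a-\theta a^2\le a/(1+\theta a)\le a$. Lemma 3.3(ii) and (iii) then give $\xi_t\in[0,1]$ and $\mathbb E_t\xi_t\le w+\theta M$.

Since $e^\xi\le1+2\xi$ on $[0,1]$, we get $\mathbb E\exp(\sum_t\xi_t)\le\exp(2T(w+\theta M))$. Hence, with probability at least $1-\zeta/2$,
$$\sum_t\xi_t\le2Tw+2T\theta M+\iota. \tag{9}$$
The parameters satisfy $\iota/\theta=Tw=T\theta M=Q$. Adding (8) and (9) yields
$$\sum_tF_{v_t}(d_t)\le\sum_tF_v(\epsilon_t)+7Q.$$

*Step 4: the true losses.* On $\mathcal E$ we have $\tau-\mathrm{ucb}_t\le H$, so certification implies
$$(\tau-f(x_t))^+\le HF_{v_t}(d_t)+\mathrm{ucb}_t(x_t)-f(x_t). \tag{10}$$
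Take $v=v^x$ from Lemma 3.2. Then, for every $x$,
$$R_T^l\le\sum_t\phi_x^L(\epsilon_t)+2H+7HQ+W_T.$$
Since $Q>1$, this proves (5). For (6), use (3) and $\Gamma=4$. ∎

The proof of (5) uses only $0\le d\le D$ and $d(x,x)=0$. It does not need the triangle inequality.

### B.5 Proof of Theorem 3.5

We first recall a standard testing bound. Let $P_0,\dots,P_K$, with $K\ge2$, be laws of an interaction lasting $S$ rounds. Let $T_i$ count the actions in the $i$-th of $K$ disjoint sets. Suppose the one-round feedback laws under $P_0$ and $P_i$ differ only on that set, where their KL divergence is at most $\chi\le K/(8S)$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le\chi\,\mathbb E_{P_0}T_i$. Pinsker's and Jensen's inequalities then give
$$\frac1K\sum_{i=1}^K\mathbb E_{P_i}T_i\le\frac SK+S\sqrt{\frac{\chi S}{2K}}\le\frac{3S}4. \tag{11}$$

*The instance.* Let
$$\mathcal X=(\{0\}\times[0,\tfrac18])\cup\{o_1,o_2\},\qquad o_1=(-\tfrac18,-\tfrac18),\quad o_2=(-\tfrac14,\tfrac12).$$
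Let $f$ be the first coordinate and $\tau=0$. The loss is $0$ on the segment, $1/8$ at $o_1$ and $1/4$ at $o_2$.

Identify $a$ with $(0,a)$, and write $r_\omega(a)=d(a,o_\omega)$ for $\omega=1,2$. Direct calculation gives $1/8<r_1<0.3$, $r_2>0.45$, $r_1'\ge1/2$ and $r_2'\le-1/2$. In particular,
$$\phi_a(r)=\tfrac18\mathbf 1\{r\ge r_1(a)\}+\tfrac18\mathbf 1\{r\ge r_2(a)\}.$$

Fix integers $n\ge1$ and $K\ge2$ with $8K^n\le L$ and $nK^3\le T$. Put $S=\lfloor T/n\rfloor$ and $\alpha=\frac15\sqrt{K/S}$, so that $\alpha\le1/(5K)$.

*The adversary.* There are $n$ episodes of $S$ rounds, and any remaining rounds have budget zero. Each episode has a current interval, initially $[0,1/8]$. Divide it into $K$ equal cells $(b_{i-1},b_i]$ and draw a hidden index $i$ uniformly. The closure of cell $i$ becomes the interval of the next episode.

In each round, independently draw a uniform type $\omega\in\{1,2\}$ and an index $J\in\{0,\dots,K\}$. The base law of $J$ is the mixture that selects $0$ with probability $1/4$, selects $K$ with probability $1/4$, and is otherwise uniform on $\{1,\dots,K\}$. For type 1 only, move probability $\alpha$ from $J=i$ to $J=i-1$.

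The budget is $r_\omega(b_J)$. The actions $o_1,o_2$ are left in place, and a segment action $a$ is treated as follows:

- In type 1, it moves to $o_1$ if $a\le b_J$, and otherwise stays.
- In type 2, it moves to $o_2$ if $a>b_J$, and otherwise moves to $o_1$.

All these moves respect the budget.

*The learner's loss.* Condition on all earlier episodes. Let $P_0$ be the law with no probability moved, and put $p=P_0(b_J<a)$. Under $P_0$, the outcomes (stay, $o_1$, $o_2$) of action $a$ have probabilities $(p/2,\,1-p,\,p/2)$. Its expected loss is therefore $1/8$. The actions $o_1,o_2$ lose at least $1/8$.

Under index $i$, the outcome law changes only for $a$ in cell $i$, where it becomes
$$\big((p+\alpha)/2,\ \ 1-p-\alpha/2,\ \ p/2\big).$$
The expected loss there is $1/8-\alpha/16$. In that cell, $1/4\le p\le3/4-1/(2K)$. Bounding KL by the chi-squared divergence, we may take
$$\chi=(\alpha/2)^2(8+4)=3\alpha^2\le K/(8S).$$
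The observation noise carries no information about $i$. By (11), the learner's expected loss in the episode is at least $S/8-3S\alpha/64$.

*The comparator's loss.* Let $a^*$ be the midpoint of the last selected cell. It is at distance at least $K^{-n}/16$ from every grid point of every episode. Every budget is therefore at distance at least $K^{-n}/32$ from both jumps of $\phi_{a^*}$. Since $LK^{-n}/32\ge1/4$, we have $\phi_{a^*}^L(\epsilon_t)=\phi_{a^*}(\epsilon_t)$ for all $t$.

In each episode, $a^*$ lies in the interior of the selected cell, and $\phi_{a^*}(\epsilon_t)$ is the loss the adversary would inflict on any action in that cell. Its expected total over the episode is $S/8-S\alpha/16$. It is zero in the remaining rounds. Using $S\ge T/(2n)$,
$$\mathbb E[R_T^l-\mathrm{OPT}_T^L]\ge\frac{nS\alpha}{64}\ge\frac{\sqrt{nKT}}{500}.$$

*Choice of parameters.* If $L\le T^2$, take $n=1$ and $K=\lfloor\min\{L/8,T^{1/3}\}\rfloor$. The bound is of order $\min\{\sqrt{LT},T^{2/3}\}$, and $1+\log_TL\le3$.

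If $L>T^2$, take $n=\lfloor\min\{\log_T(L/8),T/8\}\rfloor\ge1$ and $K=\lfloor(T/n)^{1/3}\rfloor\in[2,T]$. Both constraints hold, and the bound is of order $n^{1/3}T^{2/3}$. Since $\log_T(L/8)\ge(1+\log_TL)/3$, the theorem follows. ∎

### B.6 Proof of Theorem 3.6

(a) For $0\le a\le G-1$, let $j_a$ be the largest $j\le N$ with $\sum_{i\le j}u_{t,i}\le2^{-a}$, or $-1$ if there is none. A random $v\in\mathcal V_t$ with mean $u_t$ satisfies
$$\mathbb E\sum_{a=0}^{G-1}2^a\sum_{i\le j_a}v_i\le G.$$
So some $v\in\mathcal V_t$ has $\sum_{i\le j_a}v_i\le G2^{-a}$ for all $a$.

Given $r$, take the largest $a\le G-1$ with $F_{u_t}(r)\le2^{-a}$. Then $I(r)\le j_a$ and $2^{-a}\le2F_{u_t}(r)+1/T$. This $v$ is therefore a valid choice of $v_t$.

Inequality (7) holds for any nonnegative loss estimates. Here $Y_t=F_{u_t}(d_t)/2$ and $\langle v,g_t\rangle=F_v(d_t)\log2$. Using Lemma 3.2 and $d_t\le\epsilon_t$, we obtain on $\mathcal E$
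$$H\sum_tF_{v_t}(d_t)\le G\big(4H\log\Gamma+(4\log2)(\mathrm{OPT}_T^L+2H)+H\big).$$
Now apply (10), together with $4\log2<3$ and $\log\Gamma>1$.

(b) Let $e_0,\dots,e_{n+1}$ be the standard basis. For $1\le i\le n$, set $h_i=2^{i-n-2}$ and $r_i=(1+i/n)/4$. The domain consists of the points
$$a_i=e_i/2,\qquad o_i=a_i-h_ie_0+\sqrt{r_i^2-h_i^2}\,e_{n+1},$$
with the Euclidean metric. Let $f(x)=\langle e_0,x\rangle$ and $\tau=0$. Then $d(a_i,o_i)=r_i\le1/2$, and points with different indices are at distance at least $1/\sqrt2$.

When the learner plays $a_i$ or $o_i$, the adversary sets $\epsilon_t=r_i$ and $x_t=o_i$. Writing $i_t$ for this index, we get $R_T^l=\sum_th_{i_t}\ge2^{-n-1}T$.

All losses are at most $1/4$, and consecutive radii differ by $1/(4n)$. So for $L\ge n$ we have $\phi_{a_i}^L(r_j)=h_i\mathbf 1\{i\le j\}$. Summing over the $n$ comparators $a_i$,
$$n\,\mathrm{OPT}_T^L\le\sum_t\sum_{i\le i_t}h_i\le2\sum_th_{i_t}=2R_T^l.\qquad∎$$

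### B.7 Proof of Corollary 3.7

The Matérn kernel is strictly decreasing in Euclidean distance, so the two metrics have the same balls. We run ProfileRS with the Euclidean metric. Constants $C$ depend only on $k,m,B,R$. Let $n=\lceil T^{1/(2\nu+m)}\rceil$ and $h=1/n$.

*Approximation.* The Matérn space is norm-equivalent to the Sobolev space of order $\nu+m/2$ (see Kanagawa et al., 2018). Thus $f$ extends to $\mathbb R^m$ with
$$\int|\hat f(\xi)|^2(1+|\xi|^2)^{\nu+m/2}d\xi\le C.$$
Let $f_h$ retain the frequencies $|\xi|\le1/h$, and put $s=\lfloor\nu\rfloor+1$. Fourier inversion and Cauchy–Schwarz give
$$\|f-f_h\|_\infty\le Ch^\nu,\qquad\|\nabla^jf_h\|_\infty\le Ch^{-j}\ \ (0\le j\le s),\qquad\|\nabla^sf_h\|_\infty\le Ch^{\nu-s}.$$
If $\nu>1$, they also give $\|\nabla f\|_\infty\le C$.

Partition $\mathcal X$ into $n^m$ cubes of side $h$. On a cube with corner $x^\circ$, let $\psi(x)$ list the monomials of degree below $s$ in $(x-x^\circ)/h$, scaled by a constant so that $\|\psi\|\le1$. Taylor expansion of $f_h$ shows that, on this cube,
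$$f=\langle\vartheta,\psi\rangle+e,\qquad\|\vartheta\|\le C,\qquad|e|\le b:=Ch^\nu.$$

*Confidence bounds.* Suppose a cube contains $j$ past observations. Summing over them, put $V=I+\sum\psi(x_i)\psi(x_i)^\top$ and $\hat\vartheta=V^{-1}\sum\psi(x_i)y_i$.

Apply Theorem 1 of Abbasi-Yadkori et al. (2011) with a union bound over cubes. With probability at least $1-\zeta$, in all cubes and at all times,
$$\Big\|\sum\psi(x_i)\eta_i\Big\|_{V^{-1}}^2\le R^2\big(\log\det V+2\log(n^m/\zeta)\big).$$
The design matrix $\Psi$ satisfies $\Psi V^{-1}\Psi^\top\preceq I$, so $\|\sum\psi(x_i)e(x_i)\|_{V^{-1}}\le b\sqrt j$. With $\beta=C\sqrt{\log(T/\zeta)}$, it follows that
$$|f(x)-\langle\hat\vartheta,\psi(x)\rangle|\le b+(\beta+b\sqrt j)\,\|\psi(x)\|_{V^{-1}}.$$
Define $\mathrm{ucb}_t$ as the estimate plus this width.

Over the visits to one cube, $\sum\|\psi(x_t)\|_{V^{-1}}^2$ is at most twice the final value of $\log\det V$, hence at most $C\log T$. Cauchy–Schwarz within and across cubes gives
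$$W_T\le C\big(bT+\beta\sqrt{n^mT}\big)\sqrt{\log T}\le CT^{\frac{\nu+m}{2\nu+m}}\log(T/\zeta).$$

*Upper bounds.* If $\nu>1$, take $L=C$. Proposition 2.2(b) gives $\mathrm{OPT}_T^L=\mathrm{OPT}_T$, and the last term of (5) is $O(\sqrt{T\log(2/\zeta)})$.

If $\nu\le1$, take $L=C/h$. The profiles of $f_h$ are $L$-Lipschitz and lie within $Ch^\nu$ of those of $f$. Hence $\mathrm{OPT}_T^L\le\mathrm{OPT}_T+CTh^\nu$. The last term of (5) is $O(T^{2/3}\log^{1/3}(T/\zeta))$, and $2/3\le(\nu+m)/(2\nu+m)$ because $\nu\le m$. In both cases, (5) gives the claimed bound.

AdveRS-1 minimizes the fragility computed from $\mathrm{ucb}_t$. When $\mathrm{ucb}_t\ge f$, the infimum is at most $\kappa_\tau$. A minimizer up to error $1/T$ therefore satisfies $\mathrm{ucb}_t(x_t)\ge\tau-\kappa_\tau\epsilon_t-D/T$, and so $R_T^{rs}\le W_T+D$.

*Lower bound.* Let all budgets be zero. Fix a smooth bump supported in $(0,1)^m$, with values in $[0,1]$ and maximum $1$. Let $f_i$ be its rescaling to the $i$-th cube, multiplied by $\tau=c'h^\nu$. Scaling of the Sobolev norm gives $\|f_i\|\le B$ for a small constant $c'>0$. For each $f_i$ we have $\tau=\max f_i$, $\mathrm{OPT}_T=0$ and $R_T^{rs}=R_T^l$.

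Apply (11) with $K=n^m$, $S=T$, the zero function as $P_0$, and $\chi=\tau^2/(2R^2)$. Since $\tau^2T/K\le c'^2$, its hypothesis holds for small $c'$. Some $f_i$ therefore has expected regret at least $\tau T/4=\Omega(T^{(\nu+m)/(2\nu+m)})$. ∎

### B.8 Proof of Corollary 4.1

Case (i) combines (3), (5) and Proposition 2.2(b).

For case (ii), replace each distance or budget $r$ by the number of distinct positive values of $d$ that are at most $r$. The permitted balls are unchanged, and the new distances are integers bounded by $D=|\mathcal X|^2$. The remark after B.4 allows us to apply (5) to these distances. Each profile is constant between consecutive integers and bounded by $H$, so $\phi_x^H=\phi_x$ at integers. Taking $L=H$ gives $\mathrm{OPT}_T^L=\mathrm{OPT}_T$ and $\Gamma\le4|\mathcal X|^2$.

The final inequality is Proposition 2.2(a) with $L=\infty$, applied to $g(r)=(\kappa_{\tau,p}r)^p$ and to $g(r)=H\mathbf 1\{r>\epsilon_\tau\}$. ∎
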